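# Sufficient Cause Interactions That Can Be Detected but Not Named

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual empirical conditions for a sufficient cause interaction concern a specified set of causes. We ask what can be inferred when no specified set can be shown to interact. The setting is a binary outcome with $s$ binary causes, all with positive monotonic effects, and the risks under all joint interventions are known. No particular interaction can be inferred from these risks exactly when they are submodular. For large $s$, submodular risks can nevertheless imply that some sufficient cause interaction involves more than $s-65\sqrt{s}$ of the causes. This is best possible apart from the constant: submodular risks can always be explained with at most $s-\lfloor\sqrt{s/3}\rfloor$ causes in each sufficient cause. For large $s$ and $65\sqrt{s}\le j\le s$, we also determine, up to a constant multiple of $\log(2s/j)$, the largest proportion of individuals that submodular risks can force to have an interaction among more than $s-j$ causes.

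## 1. Introduction

In the sufficient-component cause model of Rothman (1976), causes act synergistically when they belong to a common mechanism for the outcome. VanderWeele and Robins (2006) formalized this idea with potential outcomes. They gave inequalities on risks which imply that a specified set of causes must appear together in some sufficient cause. An investigator might examine all such inequalities, for every set of causes and at every level of the remaining causes, and find that none holds. It is tempting to conclude that the data can then be explained by simple mechanisms. In this paper we determine how far this conclusion can fail when all $s$ causes have positive monotonic effects. For large $s$, the risks can prove that one mechanism requires all but about $\sqrt{s}$ of the causes, while leaving it possible, for each cause taken separately, that this cause interacts with nothing.

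Section 2 sets out the framework and its relation to earlier work. Section 3 characterizes the risks from which no particular interaction can be inferred. Section 4 gives an empirical condition for an unspecified interaction of very high order and shows that, for such risks, the order it detects is essentially the highest possible. Section 5 bounds the proportion of individuals who can be shown to have such interactions, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Sufficient Causes and Compatible Populations

Let $X_1,\dots,X_s$ be binary causes of a binary outcome $D$, and let $N=\{1,\dots,s\}$. For $A\subseteq N$, let $D_A(\omega)$ be the outcome that individual $\omega$ would have if the causes in $A$ were set to 1 and the others to 0. We write $A+i$ for $A\cup\{i\}$ and $A-i$ for $A\setminus\{i\}$. Logarithms are natural.

Throughout the paper, all causes are assumed to have positive monotonic effects: $D_A(\omega)\le D_B(\omega)$ for every $\omega$ whenever $A\subseteq B$. A population is a probability distribution on such response patterns, and "individual" refers to a pattern of positive probability.

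**Definition 1 (Compatible Population).** A risk function is a nondecreasing function $p$ from the subsets of $N$ to $[0,1]$. A population is compatible with $p$ if $pr(D_A=1)=p(A)$ for all $A$.

The risk function is what a factorial experiment identifies. All inferences below are from $p$ and monotonicity alone. It will be convenient to work with the reduction in risk when the causes in $S$ are withheld and all others are present,
$$\nu(S)=p(N)-p(N\setminus S).$$

**Definition 2 (Order).** A set $A$ is a minimal sufficient set for $\omega$ if $D_A(\omega)=1$ and $D_{A-i}(\omega)=0$ for all $i\in A$. The order of $\omega$ is the largest size of such a set, or 0 if there is none.

A sufficient cause representation expresses the potential outcomes as a disjunction of conjunctions. Each conjunction consists of a background variable unaffected by intervention, together with some causes or their complements. VanderWeele and Robins (2006) say that a set of causes has a sufficient cause interaction if every representation has a conjunction containing them all.

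VanderWeele and Richardson (2012, Theorem 3.2) showed that the causes in $B$ have such an interaction if and only if there are an individual $\omega$ and a set $A\supseteq B$ with $D_A(\omega)=1$ and $D_{A-i}(\omega)=0$ for all $i\in B$. By monotonicity, every minimal sufficient set for $\omega$ inside such an $A$ contains $B$. Hence *the causes in $B$ have a sufficient cause interaction exactly when $B$ lies in a minimal sufficient set for some individual*. The largest order in a population is therefore the size of its largest sufficient cause interaction.

Empirical conditions for a specified set $B$ are developed in the two papers just cited. The idea of detecting a collection of interdependence patterns, rather than a single one, appears in Ramsahai (2013), who uses inequalities defining convex polytopes. The case of order at most one is classical. The risk functions compatible with no interaction at all are, up to an additive constant, the coverage functions, which are the completely alternating capacities of Choquet (1954).

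Related questions arise in computer science. The work of Balcan and Harvey (2011) and Badanidiyuru et al. (2012) implies that submodular functions can be far from coverage functions (see Devanur et al., 2013). Our lower bounds share with that work the strategy of comparing a rich family of submodular functions with a class of limited complexity. Raskhodnikova and Yaroslavtsev (2013) represent submodular functions with values in $\{0,\dots,r\}$ by formulas whose conjunctions have at most $2r$ variables, which gives no bound for real-valued risks. Chen et al. (2020) study mixtures of monotone Boolean functions as models of influence in networks, and ask how submodularity is reflected in such a mixture. To our knowledge, the order that submodular risks can require has not previously been determined.

## 3. Named and Unnamed Interactions

We first describe the risks from which no particular interaction follows.

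**Definition 3 (Named Interaction).** A risk function $p$ names a set $B$ with $|B|\ge2$ if the causes in $B$ have a sufficient cause interaction in every population compatible with $p$.

**Definition 4 (Submodular Risks).** A risk function $p$ is submodular if, for every $A$ and all distinct $i,i'\notin A$,
$$p(A+i+i')-p(A+i)-p(A+i')+p(A)\le0. \tag{1}$$

In epidemiologic terms, (1) says that no pair of causes has a positive additive interaction at any level of the other causes.

**Theorem 1.** For a risk function $p$, the following are equivalent:

(i) $p$ is submodular;

(ii) for each $i$ there is a compatible population in which $X_i$ has no sufficient cause interaction with any other cause;

(iii) $p$ names no set.

That a violation of (1) names a pair is the two-way case of Theorem 6 of VanderWeele and Robins (2006). The converse shows that, once all the two-way conditions fail, every valid condition on $p$ for a specified interaction of any order must also fail. However, the population in (ii) depends on $i$, and there may be no single population that is free of interaction.

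**Example 1.** Let $s=3$ and $p(A)=\min(|A|,2)/2$, which is submodular. Every pair of causes produces the outcome in every individual. An individual of order at most one must then respond to at least two of the three causes given singly. But the three single-cause risks sum to $3/2<2$. So some pair interacts, although no pair is named.

**Example 2.** Index 13 causes by the points of the projective plane over the field with three elements. This plane has 13 lines, with four through each point. Let $p(A)$ be one third of the rank of $A$, which is submodular. Each line has risk $2/3$, and each non-collinear triple has risk 1.

Suppose an individual has outcome 0 on three lines with no common point. Their three points of intersection then form a minimal sufficient set. Hence, for an individual of order at most two, all lines with outcome 0 pass through one point, and at least nine lines have outcome 1. But the risks of the lines sum to $26/3<9$. So a three-way interaction is present, although not even a pair is named.

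## 4. The Order of Unnamed Interactions

We now determine how far these examples can be taken.

**Definition 5 (Forced Order).** The forced order of $p$ is the largest $k$ such that every compatible population contains an individual of order at least $k$. We write $K(s)$ for the largest forced order of a submodular risk function on $s$ causes.

The next theorem gives an empirical condition for an interaction of very high order. The condition does not specify which causes interact, and it applies whether or not the risks are submodular. We write $\operatorname{ave}$ for an unweighted average.

**Theorem 2.** Let $a=\lceil32\sqrt{s}\rceil$. Assign independent, uniformly random signs $\sigma(S)\in\{-1,1\}$ to the subsets of $N$ of size $a$, and define
$$\Delta_\sigma=\operatorname*{ave}_{|S|=a}\sigma(S)\nu(S)-\frac15\operatorname*{ave}_{|T|=a+1}\nu(T)-\frac1{s^2}.$$
With probability tending to 1 as $s\to\infty$, the signs have the following property: in every population with positive monotonic effects, the proportion of individuals of order greater than $s-2a$ is at least $\Delta_\sigma$.

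The reason is that the responses of an individual of lower order cannot follow a random pattern. If withholding $a$ causes does not prevent the outcome in such an individual, then some further $a$ causes can be withheld without preventing it. This ties together the responses to many different interventions. Submodular risks are under no such constraint.

**Theorem 3.** For all sufficiently large $s$, there are signs with the property in Theorem 2 and a submodular risk function for which $\Delta_\sigma\ge1/(30s)$. In every population compatible with this risk function, a proportion at least $1/(30s)$ of individuals have order greater than $s-65\sqrt{s}$.

**Remark 1.** In each of these populations, all but a fraction $130/\sqrt{s}$ of the pairs of causes have a sufficient cause interaction, because they lie within one large minimal sufficient set. Yet by Theorem 1, no single cause can be shown to interact with any other.

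**Remark 2.** Estimating $\Delta_\sigma$ does not require a full factorial experiment. Three randomized arms suffice, in which the withheld set is empty, a random set of size $a$, or a random set of size $a+1$. Apart from its constant term, $\Delta_\sigma$ is a linear combination, with bounded coefficients, of the respective means of $1-D$, $\sigma(S)(1-D)$ and $1-D$. For the risks constructed in Theorem 3, each of these variables has variance at most $1/s$. A sample size that is a large constant multiple of $s$ therefore makes the standard error small relative to $\Delta_\sigma$.

The next result shows that the $\sqrt{s}$ omitted causes are unavoidable.

**Theorem 4.** Every submodular risk function on $s$ causes is compatible with a population in which every individual has order at most $s-\lfloor\sqrt{s/3}\rfloor$.

Theorems 3 and 4 together give, for all sufficiently large $s$,
$$s-65\sqrt{s}\;<\;K(s)\;\le\;s-\lfloor\sqrt{s/3}\rfloor .$$

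**Remark 3.** The result can be stated without reference to causation. The width of a formula in disjunctive normal form is the largest number of variables in one of its conjunctions. The least $k$ such that every nondecreasing submodular function $2^N\to[0,1]$ is a convex combination of monotone formulas of width at most $k$ is $s-\Theta(\sqrt{s})$.

## 5. The Prevalence of Unnamed Interactions

The proportion of individuals in Theorem 3 tends to zero. At somewhat lower orders, much larger proportions can be forced.

**Definition 6 (Forced Prevalence).** For an integer $1\le j\le s$, let $\pi_j(p)$ be the minimum, over populations compatible with $p$, of the proportion of individuals of order greater than $s-j$. Let $\Pi(s,j)$ be the supremum of $\pi_j(p)$ over submodular risk functions on $s$ causes.

By Theorem 4, $\Pi(s,j)=0$ when $j\le\sqrt{s/3}$.

**Theorem 5.** Let $\delta=j/s$.

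(i) For all $1\le j\le s$, we have $\Pi(s,j)\le86\,\delta^2$.

(ii) There is an absolute constant $c>0$ such that, for all sufficiently large $s$ and all $j$ with $65\sqrt{s}\le j\le s$,
$$\Pi(s,j)\ge\frac{c\,\delta^2}{\log(2/\delta)}.$$

Thus, for each fixed $\alpha<1$ and large $s$, risks that name no interaction can imply that a proportion of individuals bounded away from zero have order greater than $\alpha s$. If instead $\alpha$ tends to 1, the proportion that can be forced tends to zero.

## 6. Concluding Remarks

Whether a complex mechanism exists and which causes belong to it are separate empirical questions. Under monotonic effects, the two-way additive contrasts decide whether any interaction can be named. They place little restriction on the size of the mechanisms that the data can require.

The results have several limitations. They assume deterministic potential outcomes and monotonic effects of every cause. They concern inference from the risk function alone, and stratifying on further covariates may name interactions that the overall risks do not. The lower bounds are asymptotic, their constants have not been optimized, and the risks attaining them are constructed for the purpose. Finally, the bounds in Theorem 5 differ by a factor of order $\log(2/\delta)$. We have not determined whether this factor can be removed, or whether $\{s-K(s)\}/\sqrt{s}$ converges.

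## Appendix

For a set function $g$ and $i\notin S$, write $\partial_ig(S)=g(S+i)-g(S)$. The function $\nu$ is nondecreasing, with $\nu(\emptyset)=0$ and $\nu(N)\le1$. Any function with these properties arises from the risk function $p(A)=1-\nu(N\setminus A)$.

The risks are submodular exactly when $\nu$ is supermodular. This means that each $\partial_i\nu(S)$ is nondecreasing in $S$, or equivalently that $\nu(S)+\nu(T)\le\nu(S\cap T)+\nu(S\cup T)$ for all $S,T$. In that case, for every fixed $Z\subseteq N$,
$$S\mapsto\nu(S\setminus Z)\quad\text{and}\quad S\mapsto\nu(S)-\nu(S\setminus Z)\quad\text{have increments in }[0,\partial_i\nu(S)]. \tag{2}$$
Indeed, the increment of the first function is 0 if $i\in Z$, and is $\partial_i\nu(S\setminus Z)\le\partial_i\nu(S)$ otherwise.

Call $g$ *$j$-flat* if, for every $S$ with $|S|<j$, there is some $y\notin S$ with $\partial_yg(S)=0$.

**Lemma 1.** Suppose that $\nu=\sum_lg_l$ is a finite sum of nondecreasing functions with $g_l(\emptyset)=0$. Then there is a compatible population consisting of individuals with constant outcomes and individuals $(l,\tau)$ with
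$$D_{N\setminus S}(l,\tau)=1\{g_l(S)<\tau\},$$
where $\tau$ ranges over $(0,g_l(N)]$ with Lebesgue measure. For $1\le j\le s$, the individuals $(l,\tau)$ of order greater than $s-j$, with $l$ fixed, have total mass at most $\max_{|S|\le j}g_l(S)$. There are none if $g_l$ is $j$-flat.

*Proof.* Give mass $p(\emptyset)$ to the constant outcome 1 and mass $1-p(N)$ to the constant outcome 0. The other individuals have total mass $\nu(N)=p(N)-p(\emptyset)$, so the masses sum to 1. All the response patterns are monotone. The risk at $N\setminus S$ is
$$p(\emptyset)+\sum_l\{g_l(N)-g_l(S)\}=p(N)-\nu(S)=p(N\setminus S).$$
If $N\setminus S$ is a minimal sufficient set for $(l,\tau)$ with $|S|<j$, then $g_l(S)<\tau\le g_l(S+y)$ for all $y\notin S$. Both remaining assertions follow. ∎

For the lower bounds, associate with each individual the family
$$\mathcal U=\{S\subseteq N: D_N-D_{N\setminus S}=1\}.$$
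This family is closed under taking supersets, and $\nu(S)=pr(S\in\mathcal U)$. Call a family *$j$-extendable* if it is closed under taking supersets and each non-member of size at most $j$ lies in a non-member of size exactly $j$.

**Lemma 2.** If an individual has order at most $s-j$, then its family $\mathcal U$ is $j$-extendable.

*Proof.* If $D_N=0$, then $\mathcal U$ is empty. Otherwise, let $S\notin\mathcal U$ with $|S|\le j$. Then $D_{N\setminus S}=1$, so $N\setminus S$ contains a minimal sufficient set $A$. The set $N\setminus A$ contains $S$, has at least $j$ elements, and is not in $\mathcal U$. Any set of size $j$ between $S$ and $N\setminus A$ will serve. ∎

We use three standard results. The *traces* of a class of sets on $Q$ are the intersections of its members with $Q$. The class *shatters* $Q$ if every subset of $Q$ is a trace.

(a) If a class shatters no set with more than $d$ elements, it has at most $\sum_{i\le d}\binom{|Q|}{i}$ traces on $Q$ (Sauer, 1972; Shelah, 1972). This binomial sum is at most $(eq/d)^d$ for real $q\ge\max(|Q|,d)$ and $d>0$. It is also at most $(|Q|+1)^d$ for integer $d$.

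(b) A sum of at most $n$ independent uniform signs exceeds $x>0$ with probability at most $\exp\{-x^2/(2n)\}$ (Hoeffding, 1963).

(c) Suppose that $A_1,\dots,A_m$ have size $a$, that $B_1,\dots,B_m$ have size $b$, and that $A_i\cap B_k=\emptyset$ exactly when $i=k$. Then $m\le\binom{a+b}{a}$ (Bollobás, 1965).

**Proof of Theorem 1.**

Assume (i) and fix $i$. By (2), Lemma 1 applies with $g_1(S)=\nu(S-i)$ and $g_2(S)=\nu(S)-\nu(S-i)$. The outcomes of the constant individuals and of the individuals $(1,\tau)$ do not depend on $X_i$, so none of their minimal sufficient sets contains $i$. Since $g_2(N-i)=0$, every individual $(2,\tau)$ has $D_{\{i\}}=1$, so none of their minimal sufficient sets properly contains $\{i\}$. This proves (ii), and (ii) immediately implies (iii).

If (1) fails at $A,i,i'$, then every compatible population has an individual with
$$D_{A+i+i'}-D_{A+i}-D_{A+i'}+D_A>0.$$
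By monotonicity, these four outcomes are $1,0,0,0$. Hence $p$ names $\{i,i'\}$, and so (iii) implies (i). ∎

**Proof of Theorem 2.**

Take $s$ large, and put $M=\binom sa$ and $M'=\binom s{a+1}$. For a family $\mathcal U$ closed under taking supersets, let $\mathcal F$ and $\mathcal G$ consist of its members of sizes $a$ and $a+1$, respectively. Put
$$m=|\mathcal G|,\qquad n=\frac{m(a+1)}{s-a}=\frac{Mm}{M'}.$$
Each member of $\mathcal F$ lies in $s-a$ members of $\mathcal G$, and each member of $\mathcal G$ has $a+1$ subsets of size $a$. Hence $|\mathcal F|\le n$.

We show that, with probability tending to 1, every $2a$-extendable $\mathcal U$ satisfies
$$\sum_{S\in\mathcal F}\sigma(S)\le\frac n5+\frac M{s^2}. \tag{3}$$
This is automatic if $n<M/s^2$. So fix $m$ with $n\ge M/s^2$, and let $\mathfrak F_m$ be the class of families $\mathcal F$ arising from $2a$-extendable families with $|\mathcal G|=m$.

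*Step 1: the class $\mathfrak F_m$ shatters no family with more than $n/1024$ members.* Suppose that it shatters $\mathcal Z$. Some $\mathcal F\in\mathfrak F_m$ contains $\mathcal Z$, so at most $m$ sets of size $a+1$ contain a member of $\mathcal Z$.

For each $S\in\mathcal Z$, some $2a$-extendable $\mathcal U$ has $\mathcal U\cap\mathcal Z=\mathcal Z\setminus\{S\}$. Thus $S$ lies in a set $J\notin\mathcal U$ of size $2a$, and $J$ contains no other member of $\mathcal Z$. Each of the $a$ sets $S+y$ with $y\in J\setminus S$ therefore contains $S$ and no other member of $\mathcal Z$. It follows that $a|\mathcal Z|\le m\le ns/a$, and so $|\mathcal Z|\le ns/a^2\le n/1024$.

*Step 2: each $\mathcal F$ is almost contained in one of a few small families.* This is a covering argument of the kind used by Sapozhenko (1987). Let
$$r=\left\lceil\frac{3m}{s-a}\right\rceil=\left\lceil\frac{3n}{a+1}\right\rceil\le\frac{4n}{a+1}.$$
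Let $\mathfrak Q_m$ be the class of families obtained by choosing at most $r$ sets of size $a+1$ and taking all their subsets of size $a$. Each $\mathcal Q\in\mathfrak Q_m$ has at most $4n$ members. Since $3M'/s^3\le r\le M'$, the binomial estimate in (a) gives
$$|\mathfrak Q_m|\le(eM'/r)^r\le s^{3r}\le\exp(12n\log s/a).$$

Given $\mathcal F\in\mathfrak F_m$, draw $r$ members of a corresponding $\mathcal G$ independently and uniformly. A given $S\in\mathcal F$ lies in none of them with probability $\{1-(s-a)/m\}^r\le e^{-3}<1/20$. Hence some $\mathcal Q\in\mathfrak Q_m$ satisfies $|\mathcal F\setminus\mathcal Q|\le n/20$.

*Step 3: a union bound.* By Step 1 and (a), the number of distinct families $\mathcal F\cap\mathcal Q$ with $\mathcal F\in\mathfrak F_m$ and $\mathcal Q\in\mathfrak Q_m$ is at most
$$\exp(12n\log s/a)\,(4096e)^{n/1024}\le e^{n/100}.$$
Here we used $\log(4096e)/1024<0.0092$ and $(\log s)/a\to0$. Each of these families has at most $n$ members. By (b), its sum of signs exceeds $3n/20$ with probability at most $e^{-9n/800}$.

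Except with probability at most $e^{-n/800}$, therefore, every $\mathcal F\in\mathfrak F_m$ has sum of signs at most $3n/20+n/20=n/5$. There are at most $2^s$ values of $m$, so the probability that (3) ever fails is at most $2^s\exp\{-M/(800s^2)\}$. This tends to zero because $M\ge\binom s4$.

Now fix signs for which (3) always holds. For each individual, put
$$W=\frac1M\sum_{S\in\mathcal F}\sigma(S)-\frac{|\mathcal G|}{5M'}-\frac1{s^2}.$$
Then $W\le1$ always. By Lemma 2 and (3), $W\le0$ if the individual has order at most $s-2a$. Since $E(W)=\Delta_\sigma$, the theorem follows. ∎

**Proof of Theorem 3.**

For large $s$, choose signs that have the property in Theorem 2 and of which at least 48% are positive. Both events have probability tending to 1. Define
$$\nu(S)=\begin{cases}0,&|S|<a,\\ \{1+\sigma(S)\}/(4s),&|S|=a,\\ (|S|-a)/s,&|S|>a.\end{cases}$$
The device of making free choices on a single level goes back at least to Knuth (1974), who used it to count matroids.

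The increment $\partial_i\nu(S)$ equals 0 if $|S|\le a-2$. It lies in $[0,1/(2s)]$ if $|S|=a-1$, lies in $[1/(2s),1/s]$ if $|S|=a$, and equals $1/s$ if $|S|>a$. The increments are thus nonnegative and nondecreasing in $S$, so $p(A)=1-\nu(N\setminus A)$ is a submodular risk function. For large $s$,
$$\Delta_\sigma\ge\frac{0.48}{2s}-\frac1{5s}-\frac1{s^2}\ge\frac1{30s}.$$
Since $2a\le65\sqrt s$, Theorem 2 completes the proof. ∎

**Proof of Theorem 4.**

Let $j=\lfloor\sqrt{s/3}\rfloor$, and assume $j\ge1$, since otherwise there is nothing to prove. By Lemma 1, it suffices to write $\nu$ as an average of nondecreasing $j$-flat functions that vanish at $\emptyset$.

Define
$$u(S)=\min_{R\subseteq N,\ |R|\le j}\{\nu(S)-\nu(S\cap R)\}.$$
By (2), each function in this minimum has increments in $[0,\partial_i\nu(S)]$, and hence so does $u$. Also $u(S)=0$ when $|S|\le j$.

Let $\mathcal C$ be the set of functions $g$ satisfying
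$$g(\emptyset)=0,\qquad 0\le\partial_ig(S)\le\tfrac32\,\partial_i\nu(S)\quad\text{for all }S\text{ and }i\notin S.$$
This is a nonempty compact convex subset of a finite-dimensional space. Let $Y$ be a uniformly random subset of $N$ of size $j$. For $g\in\mathcal C$, define
$$e_Y(S)=g(S)-g(S\setminus Y)-\tfrac32u(S),\qquad(\Phi g)(S)=\nu(S)+E\{e_Y(S)^+\},$$
where $x^+=\max(x,0)$. The map $\Phi$ is continuous. We show that it takes $\mathcal C$ into itself.

Fix $S$, and let $R$ attain the minimum defining $u(S)$. If $Y\cap R=\emptyset$, then $S\setminus Y\supseteq S\cap R$, so
$$g(S)-g(S\setminus Y)\le g(S)-g(S\cap R)\le\tfrac32\{\nu(S)-\nu(S\cap R)\}=\tfrac32u(S).$$
Consequently, for every $S$,
$$pr\{e_Y(S)>0\}\le j^2/s\le1/3. \tag{4}$$

Now fix $i\notin S$ and put $h=\partial_i\nu(S)$. Each of the three functions $g(S)$, $g(S\setminus Y)$ and $\frac32u(S)$ has its increment in $[0,\frac32h]$. For the second function, this uses the supermodularity of $\nu$. Hence $-3h\le\partial_ie_Y(S)\le\frac32h$.

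The positive part of $e_Y$ can fall only if $e_Y(S)>0$, and can rise only if $e_Y(S+i)>0$. Therefore
$$-3h\cdot1\{e_Y(S)>0\}\;\le\;e_Y(S+i)^+-e_Y(S)^+\;\le\;\tfrac32h\cdot1\{e_Y(S+i)>0\}.$$
Taking expectations and applying (4) gives $0\le\partial_i(\Phi g)(S)\le\frac32h$. Also $(\Phi g)(\emptyset)=0$, so $\Phi g\in\mathcal C$.

By Brouwer's fixed point theorem, there is some $g\in\mathcal C$ with $\Phi g=g$. For this $g$, put
$$g_Y(S)=g(S)-e_Y(S)^+=\min\{g(S),\ g(S\setminus Y)+\tfrac32u(S)\}.$$
The fixed point equation says that $\nu=E(g_Y)$. Each $g_Y$ vanishes at $\emptyset$ and is nondecreasing, being a minimum of nondecreasing functions.

When $|S|\le j$, we have $u(S)=0$, and so $g_Y(S)=g(S\setminus Y)$. If $|S|<j$, there is some $y\in Y\setminus S$, and then $g_Y(S+y)=g_Y(S)$. Thus each $g_Y$ is $j$-flat. ∎

**Proof of Theorem 5.**

*Part (i).* The bound exceeds 1 if $j>s/4$, so assume $j\le s/4$. Let $p$ be submodular. Choose $t=\lfloor s/(4j)\rfloor\ge s/(8j)$ disjoint blocks in $N$, each of size $4j$, and put $\lambda=2/(3tj)$.

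Call a block $Y$ bad if there is a set $S_Y$ with $|S_Y|<j$ such that $\partial_y\nu(S_Y)>\lambda$ for all $y\in Y\setminus S_Y$. Call it good otherwise. Suppose that $b\ge1$ blocks are bad, and let $T$ be the union of their sets $S_Y$. At least $3bj$ elements of the bad blocks lie outside $T$. By supermodularity, adding these elements to $T$ one at a time raises $\nu$ by more than $\lambda$ at each step. Hence $1>3bj\lambda=2b/t$. So more than $t/2$ of the blocks are good.

For a good block $Y$, define
$$f_Y(S)=\max_{S\setminus Y\subseteq S'\subseteq S}\{\nu(S')-\lambda|S'\cap Y|\}.$$
Then $f_Y(\emptyset)=0$. Adding an element of $Y$ to $S$ enlarges the range of the maximum, and adding any other element lowers none of its terms. Thus $f_Y$ is nondecreasing.

If $|S|<j$, there is some $y\in Y\setminus S$ with $\partial_y\nu(S)\le\lambda$. Then $\partial_y\nu(S')\le\lambda$ for every $S'\subseteq S$, so the candidate $S'+y$ is never better than $S'$. Hence $f_Y(S+y)=f_Y(S)$, and $f_Y$ is $j$-flat.

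The remainder is
$$r_Y(S)=\nu(S)-f_Y(S)=\min_{Z\subseteq Y}\{\nu(S)-\nu(S\setminus Z)+\lambda|(S\cap Y)\setminus Z|\}.$$
It vanishes at $\emptyset$ and is nondecreasing by (2). Taking $Z=\emptyset$ gives $r_Y(S)\le\lambda|S\cap Y|$.

Let $r$ be the average of $r_Y$ over the good blocks. Since these blocks are disjoint, for $|S|\le j$ we have
$$r(S)\le\frac{2\lambda j}{t}=\frac4{3t^2}\le86\,\delta^2.$$
Now $\nu$ is the sum of $r$ and an average of the $j$-flat functions $f_Y$. Lemma 1 therefore gives $\pi_j(p)\le86\,\delta^2$.

*Part (ii).* Take $s$ large, and now put
$$a=\lfloor j/4\rfloor,\qquad\theta=a/s,\qquad\mu=a^2/s,\qquad M=\binom sa.$$
Then $\delta/8\le\theta\le1/4$.

Suppose first that $\mu<56\log s$. Then $\delta^2<3584(\log s)/s$, so $\log(2/\delta)\ge(\log s)/3$ and $\delta^2/\log(2/\delta)\le10752/s$. Since $j\ge65\sqrt s$, Theorem 3 gives $\Pi(s,j)\ge1/(30s)$, which suffices.

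Suppose from now on that $\mu\ge56\log s$. Put $L=\log(1/\theta)$ and $t=\lfloor\mu/(56L)\rfloor$. Since $1<L\le\log s$, we have $1\le t\le a$ and $t\ge\mu/(112L)$.

Let $\mathcal H$ be a maximal family of sets of size $a$ such that $|B\setminus B'|\ge2t$ for all distinct $B,B'\in\mathcal H$. Observe that $es/(2t)\le56eL/\theta^2\le\theta^{-7}$, because $56e\le\theta^{-4}$ and $L\le\theta^{-1}$. For a given $B$, the number of sets $S$ of size $a$ with $|B\setminus S|<2t$ is therefore at most
$$\Big\{\sum_{i\le2t}\binom si\Big\}^2\le\Big(\frac{es}{2t}\Big)^{4t}\le e^{28tL}\le e^{\mu/2}.$$
By maximality, $|\mathcal H|\ge Me^{-\mu/2}$.

Suppose that the $2a$-extendable families shatter $\mathcal Z\subseteq\mathcal H$. As in Step 1 of the proof of Theorem 2, each $B\in\mathcal Z$ lies in a set $J_B$ of size $2a$ that contains no other member of $\mathcal Z$. Applying (c) to the pairs $(B,N\setminus J_B)$ gives $|\mathcal Z|\le d$, where
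$$d=\binom{s-a}{a}\le M(1-a/s)^a\le Me^{-\mu}.$$
By (a), the $2a$-extendable families have at most $2^{sd}$ traces on $\mathcal H$.

Choose $\mathcal H'\subseteq\mathcal H$ uniformly at random. The probability that $\mathcal H'$ contains one of these traces having more than $2sd$ members is at most $2^{sd}2^{-2sd}<1/2$. The probability that $|\mathcal H'|\ge|\mathcal H|/2$ is at least $1/2$. We can thus fix $\mathcal H'$ with $|\mathcal H'|\ge|\mathcal H|/2$ that contains no such trace.

Consider the nondecreasing modular functions
$$\ell_0(S)=0,\qquad\ell_\infty(S)=|S|-a,\qquad\ell_B(S)=t-|B\setminus S|\quad(B\in\mathcal H'),$$
and let $s\nu(S)$ be their maximum. Then $\nu$ is nondecreasing, $\nu(\emptyset)=0$ and $\nu(N)\le1$. The function $s\nu$ is the nullity function of an elementary split matroid (Bérczi et al., 2023), but we verify supermodularity directly.

Let $\ell$ and $\ell'$ attain the maximum at $S$ and $T$, respectively. If $\ell'-\ell$ is nondecreasing, modularity gives
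$$\ell(S)+\ell'(T)\le\ell(S\cap T)+\ell'(S\cup T).$$
Up to exchanging $S$ and $T$, this covers every case except $\ell=\ell_B$ and $\ell'=\ell_{B'}$ with $B\ne B'$. In that case $|B\cup B'|\ge a+2t$, so
$$\ell_B(S)+\ell_{B'}(T)\le2t-|(B\cup B')\setminus(S\cup T)|\le|S\cup T|-a=\ell_0(S\cap T)+\ell_\infty(S\cup T).$$
Hence $\nu$ is supermodular, and $p(A)=1-\nu(N\setminus A)$ is a submodular risk function.

We have $\nu(B)=t/s$ for $B\in\mathcal H'$, and $\nu(B)=0$ for $B\in\mathcal H\setminus\mathcal H'$. In any compatible population, every individual therefore has $\mathcal U\cap\mathcal H\subseteq\mathcal H'$. If the individual has order at most $s-j\le s-2a$, then Lemma 2 and the choice of $\mathcal H'$ give $|\mathcal U\cap\mathcal H|\le2sd$.

Let $\pi$ be the proportion of individuals of order greater than $s-j$. Then
$$|\mathcal H'|\,t/s=E|\mathcal U\cap\mathcal H|\le2sd+\pi|\mathcal H'|.$$
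It follows that
$$\pi\ge\frac ts-4se^{-\mu/2}\ge\frac ts-4s^{-27}\ge\frac t{2s}\ge\frac{\theta^2}{224L}.$$
Since $\theta\ge\delta/8$ and $L\le\log(8/\delta)\le3\log(2/\delta)$, the proof is complete. ∎

## References

Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N. and Roughgarden, T. (2012). Sketching valuation functions. *Proc. ACM-SIAM Symp. Discrete Algorithms*, 1025-1035.

Balcan, M.-F. and Harvey, N.J.A. (2011). Learning submodular functions. *Proc. ACM Symp. Theory of Computing*, 793-802.

Bérczi, K., Király, T., Schwarcz, T., Yamaguchi, Y. and Yokoi, Y. (2023). Hypergraph characterization of split matroids. *J. Combin. Theory Ser. A* **194**, 105697.

Bollobás, B. (1965). On generalized graphs. *Acta Math. Acad. Sci. Hungar.* **16**, 447-452.

Chen, W., Teng, S.-H. and Zhang, H. (2020). On the equivalence between high-order network-influence frameworks: general-threshold, hypergraph-triggering, and logic-triggering models. arXiv:2012.00355.

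Choquet, G. (1954). Theory of capacities. *Ann. Inst. Fourier* **5**, 131-295.

Devanur, N.R., Dughmi, S., Schwartz, R., Sharma, A. and Singh, M. (2013). On the approximation of submodular functions. arXiv:1304.4948.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

Knuth, D.E. (1974). The asymptotic number of geometries. *J. Combin. Theory Ser. A* **16**, 398-400.

Ramsahai, R.R. (2013). Probabilistic causality and detecting collections of interdependence patterns. *J. R. Statist. Soc. B* **75**, 705-723.

Raskhodnikova, S. and Yaroslavtsev, G. (2013). Learning pseudo-Boolean k-DNF and submodular functions. *Proc. ACM-SIAM Symp. Discrete Algorithms*. arXiv:1208.2294.

Rothman, K.J. (1976). Causes. *Am. J. Epidemiol.* **104**, 587-592.

Sapozhenko, A.A. (1987). On the number of connected subsets with given cardinality of the boundary in bipartite graphs (in Russian). *Metody Diskret. Analiz.* **45**, 42-70.

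Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* **13**, 145-147.

Shelah, S. (1972). A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* **41**, 247-261.

VanderWeele, T.J. and Richardson, T.S. (2012). General theory for interactions in sufficient cause models with dichotomous exposures. *Ann. Statist.* **40**, 2128-2161.

VanderWeele, T.J. and Robins, J.M. (2006). A theory of sufficient cause interactions. *COBRA Preprint Series*, Paper 13.
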